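# A Sharp Threshold for Global Convergence of Learning with Implicit Conjectures

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with implicit conjectures, each player takes gradient steps while anticipating that the opponent best responds. Chasnov, Fiez and Ratliff proved that this rule converges locally. We find the exact worst-case threshold for global convergence in two-player zero-sum games. It involves the largest product $\Lambda$ of a player's learning rate and conjectured curvature, and an affine-invariant measure $\delta$ of how much the game Jacobian varies. If $\delta+\Lambda<2$, play converges from every initialization at an explicit exponential rate. For $\delta>0$, convergence persists when $\delta+\Lambda=2$, and whenever $\delta+\Lambda>2$ some game with scalar actions has an attracting cycle. In continuous time the threshold is $\delta=2$, above which there are attracting limit cycles. Damping the conjectures by a factor $\theta<4/\delta^2$ gives global convergence, for small learning rates, in every smooth strongly convex–strongly concave game, and the constant $4$ is optimal. The same threshold governs Stackelberg learning without timescale separation.

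## 1. Introduction

An equilibrium predicts the outcome of a game only if the players can reach it. Gradient play is the simplest model of how they might do so. Each player treats the opponent's action as fixed, and a strong interaction makes the resulting dynamics rotate.

Chasnov, Fiez and Ratliff [4] study players who instead form *conjectures* about the reactions of their opponents. Under an implicit conjecture the opponent is expected to best respond, so both players act as Stackelberg leaders. Under a gradient conjecture the opponent is expected to take a gradient step. The convergence guarantees for these rules [4, Propositions 1 and 2] assume a spectral radius condition and an initialization in the region of attraction of a stable equilibrium. That region is not identified.

In quadratic zero-sum games, implicit conjectures remove the rotation completely [4, Example 1]. In other games, a conjecture is built from the Hessian at the current point and may describe the opponent's true response poorly. This raises the following question:

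> *How far from quadratic can a game be, and how large can the learning rates be, before players with implicit conjectures fail to reach the equilibrium?*

We show that in zero-sum games the two effects add, and that their sum can be at most $2$.

**Contributions.** We measure departure from a quadratic game by the *distortion* $\delta$ of the Jacobian, which is unchanged when a bilinear interaction of any size is added to the cost. We measure learning rates by a normalized quantity $\Lambda$.

- We prove exponential convergence at an explicit rate when $\delta+\Lambda<2$, either globally or on an explicit ellipsoid (Theorem 1). Shrinking the ellipsoid recovers [4, Proposition 1] at critical points of zero-sum games.
- We show that the threshold is exact. For $\delta>0$, global convergence holds throughout the class if and only if $\delta+\Lambda\le2$. For the continuous-time dynamics it holds if and only if $\delta\le2$ (Theorems 1–3).
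- We extend the guarantee to gradient conjectures, noisy updates and nearby general-sum games. We also find the sharp threshold for damped conjectures and for Stackelberg learning.

**Related Work.** The closest work is [4]. The rule in which only one player has an implicit conjecture goes back to Evtushenko [5] and was developed by Fiez, Chasnov and Ratliff [6]. Zhang et al. [17] give its exact local rate. Follow-the-Ridge [16] and its two-sided version [2] use related corrections and also have local guarantees. Global analyses of single-loop bilevel methods, such as [18], allow more general costs but make the leader's learning rate a small multiple of the follower's. Learning rules that anticipate a gradient step or solve a local bilinear game are analyzed in [10, 14, 15]. Recent work on conjectural variations treats consistent conjectures in quadratic games [3] and conjectures learned from data [11, 12]. We know of no earlier global guarantee for the two-sided implicit update beyond quadratic games.

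We borrow three ideas. Distortion adapts to games the Hessian stability that Karimireddy, Stich and Jaggi [9] use for Newton's method. Cycles on roots of unity were used as counterexamples for the heavy-ball method by Goujaud, Taylor and Dieuleveut [8]. Our limit cycle is stabilized with the theorem of Fisher and Fuller [7, 1].

**Organization.** Section 2 defines the dynamics and the distortion. Section 3 proves the convergence guarantees, and Section 4 constructs games showing that they are sharp. Section 5 concludes. Appendix A contains the construction of the limit cycle.

## 2. Learning with Implicit Conjectures

Two players choose $x=(x_1,x_2)\in X=\mathbb R^{d_1}\times\mathbb R^{d_2}$, and player $i$ minimizes $f_i\in C^2(X,\mathbb R)$. With learning rates $\Gamma=\mathrm{diag}(\gamma_1I,\gamma_2I)\succ0$, the implicit conjectures update of [4] is

$$x_{k+1}=x_k-\Gamma G(x_k),\qquad G_i=D_if_i-(D_{ji}f_j)^\top(D_j^2f_j)^{-1}D_jf_i,\quad j\ne i.\tag{1}$$

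A zero $x^*$ of $G$ is a *general conjectural variations equilibrium* (GCVE). It is *stable* if all eigenvalues of $DG(x^*)$ have positive real part.

### 2.1 The Update in Zero-Sum Games

Unless stated otherwise, $(f_1,f_2)=(f,-f)$. Let $g=(D_1f,-D_2f)$, and split its Jacobian into symmetric and antisymmetric parts:

$$J=Dg=\begin{bmatrix}A&B\\-B^\top&C\end{bmatrix}=S+K,\qquad S=\mathrm{diag}(A,C).$$

Here $A=D_1^2f$, $B=D_{12}f$ and $C=-D_2^2f$. Then

$$G=(g_1-BC^{-1}g_2,\ g_2+B^\top A^{-1}g_1)=J^\top S^{-1}g.\tag{2}$$

The players' conjectured curvatures are the blocks of

$$\Sigma=J^\top S^{-1}J=JS^{-1}J^\top=\mathrm{diag}(A+BC^{-1}B^\top,\ C+B^\top A^{-1}B).$$

If $g(x^*)=0$, then $DG(x^*)=\Sigma(x^*)$. By congruence, $\Sigma\succ0$ forces $S\succ0$. Conversely, $S\succ0$ gives $\Sigma\succeq S$. So a critical point of $f$ is a stable GCVE exactly when $S(x^*)\succ0$, that is, when it is a differential Nash equilibrium.

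### 2.2 Distortion

For a matrix $P$ with positive definite symmetric part $S_P$, write

$$|u|_P=(u^\top Pu)^{1/2},\qquad \Sigma_P=P^\top S_P^{-1}P=PS_P^{-1}P^\top.$$

**Definition 1** (Distortion)**.** *The distortion of a set of matrices with positive definite symmetric parts is the least $\delta\in[0,\infty]$ such that*

$$|u^\top(P-Q)v|\le\delta\,|u|_P\,|v|_Q$$

*for all $P,Q$ in the set and all vectors $u,v$. If $S\succ0$ on $\Omega\subset X$, the distortion of the game on $\Omega$ is that of $J(\Omega)$, namely*

$$\sup_{x,y\in\Omega}\big\|S(y)^{-1/2}(J(y)-J(x))S(x)^{-1/2}\big\|.$$

Distortion vanishes for quadratic games. It is unchanged by adding a bilinear term to $f$, and by an invertible affine change of either player's coordinates.

**Lemma 1.** *Let $\kappa\ge1$ and $\delta=\sqrt\kappa-1/\sqrt\kappa$.*

*(i) A set and its convex hull have the same distortion.*

*(ii) In a set of distortion at most $\delta$, all pairs satisfy $S_P\preceq\kappa S_Q$ and $\Sigma_P\preceq\kappa\Sigma_Q$.*

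*(iii) If the matrices in a set have the same antisymmetric part and all pairs satisfy $S_P\preceq\kappa S_Q$, then its distortion is at most $\delta$.*

*Proof.* For (i), average the defining inequality and apply Cauchy–Schwarz.

For (ii), taking $u=v$ gives $\big||u|_P^2-|u|_Q^2\big|\le\delta|u|_P|u|_Q$, so $|u|_P^2\le\kappa|u|_Q^2$. Taking $u=P^{-\top}h$ and $v=Q^{-1}h$ gives the same comparison for the symmetric parts of $P^{-1}$ and $Q^{-1}$. These are $\Sigma_P^{-1}$ and $\Sigma_Q^{-1}$.

For (iii), the matrix $Y=S_P^{1/2}S_Q^{-1/2}$ has singular values $\sigma\in[\kappa^{-1/2},\kappa^{1/2}]$. The matrix $S_P^{-1/2}(P-Q)S_Q^{-1/2}=Y-Y^{-\top}$ has singular values $|\sigma-1/\sigma|\le\delta$. $\square$

By (ii), the distortion on $X$ is finite exactly when $S$ is uniformly positive definite and $J$ is bounded. These are the strongly convex–strongly concave games with Lipschitz gradient. In such a game $g$ has a unique zero, the Nash equilibrium.

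## 3. Global Convergence

### 3.1 Implicit Conjectures

The vector field (2) involves two Jacobians. One is the Jacobian at the current point. The other is the average Jacobian on the segment to the equilibrium, which determines $g$. The next lemma controls the effect of their mismatch.

**Lemma 2.** *Let $P,Q$ have positive definite symmetric parts. Suppose that $0\le\delta\le2$ and $|u^\top(Q-P)v|\le\delta|u|_Q|v|_P$ for all $u,v$. Given $z$, put $p=P^\top S_P^{-1}Qz$. Then*

$$2z^\top p\ge(1-\delta^2/4)\,z^\top\Sigma_Pz.\tag{3}$$

*If also $|P^\top u|_\Gamma^2\le\Lambda|u|_P^2$ and $|Q^\top u|_\Gamma^2\le\Lambda|u|_Q^2$ for all $u$, then*

$$2z^\top p\ge\frac{2-\delta}{\Lambda}\,|p|_\Gamma^2.\tag{4}$$

*Proof.* Let $m=S_P^{-1}Pz$ and $m'=S_P^{-1}P^\top z$. Then $m+m'=2z$, $Pm'=P^\top m$, and $|m|_P^2=|m'|_P^2=z^\top\Sigma_Pz$. Therefore

$$\begin{aligned}2z^\top p=m^\top Q(m+m')&=|m|_Q^2+|m|_P^2+m^\top(Q-P)m'\\&\ge|m|_Q^2+|m|_P^2-\delta|m|_Q|m|_P\ \ge\ (1-\delta^2/4)|m|_P^2.\end{aligned}$$

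This is (3).

Next let $w=P^{-\top}p=S_P^{-1}Qz$ and $v=Q^{-\top}p$, so that $z^\top p=v^\top S_Pw$. Since $P^\top w=Q^\top v$, we have $v^\top P^\top w=|v|_Q^2$ and $v^\top Qw=|w|_P^2$. Writing $2S_P=P^\top+Q-(Q-P)$ gives

$$2z^\top p=|v|_Q^2+|w|_P^2-v^\top(Q-P)w\ge(1-\delta/2)\big(|v|_Q^2+|w|_P^2\big).$$

By hypothesis, each of $|v|_Q^2$ and $|w|_P^2$ is at least $|p|_\Gamma^2/\Lambda$. This proves (4). $\square$

Fix a zero $x^*$ of $g$ and put $V(x)=|x-x^*|^2_{\Gamma^{-1}}$. Let $\Omega$ be either $X$ or an ellipsoid $\{V\le R^2\}$.

**Theorem 1.** *Let $f\in C^2$ have $S\succ0$ and distortion at most $\delta$ on $\Omega$. Suppose that the eigenvalues of $\Gamma\Sigma(x)$ lie in $[\lambda,\Lambda]\subset(0,\infty)$ for all $x\in\Omega$. Let $x_0\in\Omega$.*

*(i) If $\delta+\Lambda<2$, the iterates of (1) remain in $\Omega$ and satisfy*

$$V(x_{k+1})\le\Big(1-\tfrac14(2+\delta)(2-\delta-\Lambda)\lambda\Big)V(x_k).\tag{5}$$

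*(ii) If $\delta>0$ and $\delta+\Lambda=2$, then $x_k\to x^*$ exponentially, at a rate that may depend on $x_0$.*

*(iii) If $\delta\le2$, every solution of $\dot x=-\Gamma G(x)$ from $x_0$ converges exponentially to $x^*$, with no restriction on $\Lambda$.*

*Proof.* Fix $x\in\Omega$. Put $z=x-x^*$, $y_t=x^*+tz$, and

$$P=J(x),\qquad Q=\int_0^1J(y_t)\,dt.$$

Then $g(x)=Qz$, so $G(x)$ is the vector $p$ of Lemma 2. We check the hypotheses of that lemma. Define

$$\bar\delta(x)^2=\int_0^1\big\|S(y_t)^{-1/2}(J(y_t)-J(x))S(x)^{-1/2}\big\|^2dt\le\delta^2.$$

By Cauchy–Schwarz, $|u^\top(Q-P)v|\le\bar\delta(x)|u|_Q|v|_P$.

The largest eigenvalue of $\Gamma\Sigma(y)$ equals $\|\Gamma^{1/2}J(y)^\top S(y)^{-1/2}\|^2$. Hence $|J(y)^\top u|_\Gamma^2\le\Lambda|u|^2_{J(y)}$ for all $y\in\Omega$. This covers $P$, and Jensen's inequality gives the same bound for $Q$.

For (i), apply (4) and then (3):

$$\begin{aligned}V(x-\Gamma G)&=V(x)-2z^\top G+|G|_\Gamma^2\\&\le V(x)-\frac{2-\delta-\Lambda}{2-\delta}\,2z^\top G\\&\le V(x)-\tfrac14(2+\delta)(2-\delta-\Lambda)\,z^\top\Sigma(x)z.\end{aligned}$$

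Since $z^\top\Sigma(x)z\ge\lambda V(x)$, this proves (5) and the invariance of $\Omega$. For the flow with $\delta<2$, inequality (3) gives $\dot V\le-(1-\delta^2/4)\lambda V$.

It remains to treat the boundary cases, in which $\delta>0$. The integrand defining $\bar\delta(x)$ is continuous and vanishes at $t=1$, so $\bar\delta(x)<\delta$. The continuous function $\bar\delta$ therefore has a maximum $\delta'<\delta$ on the compact set $\{V\le V(x_0)\}$. On this set, repeat the two arguments with $\delta'$ in place of $\delta$. $\square$

By Lemma 1(ii), suitable $\lambda$ and $\Lambda$ exist whenever $\delta$ is finite. For $\delta\le2$, the optimal values can be read off at any single point, up to a factor of at most $3+2\sqrt2$.

To recover the local guarantee, suppose that $\rho(I-\Gamma DG(x^*))<1$. Then the eigenvalues of $\Gamma\Sigma(x^*)$ lie in $(0,2)$, so $S(x^*)\succ0$. As $R\to0$, the distortion tends to zero and the optimal $\Lambda$ tends to the largest of these eigenvalues. Thus $\delta+\Lambda<2$ for small $R$.

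**Example 1.** *Let $f=\varphi_1(x_1)+x_1^\top Bx_2-\varphi_2(x_2)$, where $H_i\preceq D^2\varphi_i\preceq\kappa H_i$ for fixed matrices $H_i\succ0$. By Lemma 1(iii), the flow converges globally whenever*

$$\kappa\le3+2\sqrt2,$$

*for every $B$, all $H_i$, and every ratio of learning rates.*

*For instance, take $H_i=I$ and $\kappa=4$, and let $B$ be $b$ times an orthogonal matrix. With $\gamma_1=\gamma_2=1/(16+4b^2)$, we may use $\delta=3/2$, $\Lambda=1/4$ and $\lambda=1/16$. The factor in (5) is $1-7/512$ for every $b$. For gradient play with a common learning rate, the best factor is $1-1/(1+b^2)$, even when $\varphi_i=\frac12|x_i|^2$.*

### 3.2 Gradient Conjectures, Noise and General-Sum Costs

Lemma 2 does not require $P$ to be the true Jacobian. The players may therefore use other models of each other.

**Proposition 1.** *Consider the update $x_{k+1}=x_k-\Gamma P_k^\top S_{P_k}^{-1}g(x_k)$ with $x_0\in\Omega$. Suppose that, for all $k$ and all $y\in\Omega$, the pair $\{P_k,J(y)\}$ has distortion at most $\delta$, the eigenvalues of $\Gamma\Sigma_{P_k}$ lie in $[\lambda,\Lambda]$, and those of $\Gamma\Sigma(y)$ are at most $\Lambda$. If $\delta+\Lambda<2$, then (5) holds.*

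*Proof.* Use $P=P_k$ in the proof of Theorem 1(i). $\square$

The gradient conjectures of [4], with conjectured learning rates $\widetilde\gamma_1,\widetilde\gamma_2$, are the case $P_k=\mathrm{diag}(I/\widetilde\gamma_2,I/\widetilde\gamma_1)+K(x_k)$. Taking $P_k=J(y_k)$ for arbitrary $y_k\in\Omega$ shows that Theorem 1(i) also holds with outdated Hessians.

**Proposition 2.** *Suppose that the distortion on $X$ is at most $\delta<2$. Let $x_{k+1}=x_k-t_k\Gamma(G(x_k)+\eta_k)$, where, conditionally on the past, $\eta_k$ has mean zero and $\mathbb E|\eta_k|_\Gamma^2\le\sigma^2$. If $t_k>0$, $\sum t_k=\infty$ and $\sum t_k^2<\infty$, then $x_k\to x^*$ almost surely from every $x_0$.*

*Proof.* Eventually $t_k\Lambda\le(2-\delta)/2$. Applying (5) to $t_k\Gamma$ then gives

$$\mathbb E[V(x_{k+1})\mid\text{past}]\le\big(1-\tfrac18(4-\delta^2)\lambda t_k\big)V(x_k)+\sigma^2t_k^2.$$

We conclude as in [13]. The process $V(x_k)+\sigma^2\sum_{j\ge k}t_j^2$ is eventually a nonnegative supermartingale, so $V(x_k)$ converges almost surely. Taking expectations and summing shows that $\sum t_kV(x_k)<\infty$ almost surely. The limit is therefore zero. $\square$

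Global convergence also survives a general-sum perturbation, although the limit need no longer be a Nash equilibrium.

**Proposition 3.** *Let $f\in C^3$ satisfy the hypotheses of Theorem 1(i) with $\Omega=X$. There is $\varepsilon>0$ with the following property. Suppose that $h\in C^3$ has $|Dh(x^*)|\le\varepsilon$, $\|D^2h\|\le\varepsilon$ on $X$, and $\|D^3h\|\le\varepsilon$ on $\{V\le1\}$. Then the game $(f,-f+h)$ has a unique GCVE, which is stable, and (1) converges to it exponentially from every initialization.*

*Proof.* Use the norm $|\cdot|_{\Gamma^{-1}}$, and let $T_h$ be the update map. By (5), $|T_0(x)-x^*|\le r|x-x^*|$ for some $r<1$. Hence $\|DT_0(x^*)\|\le r$. Fix $r'\in(r,1)$ and a closed ball $U$ about $x^*$, of radius $R\le1$, on which $\|DT_0\|<r'$.

The field in (1) is linear in the first derivatives of the costs, with coefficients that are smooth functions of their Hessians. Since $J$ and $S^{-1}$ are bounded,

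$$|T_h(x)-T_0(x)|=O(\varepsilon)(1+|x-x^*|)\ \text{ on }X,\qquad\|DT_h-DT_0\|=O(\varepsilon)\ \text{ on }U.$$

For small $\varepsilon$, it follows that $|T_h(x)-x^*|\le r'\max\{|x-x^*|,R\}$ on $X$ and $\|DT_h\|\le r'$ on $U$. Every trajectory thus enters $U$, and $T_h$ is a contraction of $U$ into itself. At its fixed point, $|z-\Gamma DG\,z|<|z|$ for all $z\ne0$. Expanding the square gives $z^\top DG\,z>0$, which implies stability. $\square$

### 3.3 Damped Conjectures and Stackelberg Learning

To handle large distortion, the players can scale down the reactions they anticipate. Replace $G$ in (1) by

$$G^\theta=(g_1-\theta_1BC^{-1}g_2,\ g_2+\theta_2B^\top A^{-1}g_1).$$

For $\theta>0$, call $(\theta_1,\theta_2)=(\theta,\theta)$ the *two-sided* rule and $(\theta,0)$ the *one-sided* rule. The one-sided rule with $\theta=1$ is the Stackelberg update of [5, 6]. When the distortion on $X$ is finite, there are constants $\mu,L>0$ with $S\succeq\mu I$ and $|G^\theta(x)|\le L|x-x^*|$.

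**Proposition 4.** *Suppose that the distortion on $X$ is at most $\delta$ and that $\theta\delta^2<4$. Both rules converge exponentially to $x^*$ from every initialization whenever*

$$\max\{\gamma_1,\gamma_2\}<\frac{(4-\theta\delta^2)\mu}{2(1+\theta)L^2}.$$

*In particular, the ratio $\gamma_1/\gamma_2$ is unrestricted.*

*Proof.* With $z$ and $Q$ as in Theorem 1, put $r=g-Jz=(Q-J)z$. Lemma 1(i) gives $|r|^2_{S^{-1}}\le\delta^2|z|_Q^2=\delta^2z^\top g$.

For the two-sided rule, let $W=I$ and $u=Kz$. Since $g=Sz+u+r$ and $u^\top z=0$,

$$z^\top WG^\theta=z^\top g+\theta\,u^\top S^{-1}(u+r).$$

For the one-sided rule, let $W=\mathrm{diag}(I,(1+\theta)I)$ and $v=Cz_2-B^\top z_1$. Since $g_2=v+r_2$,

$$z^\top WG^\theta=z^\top g+\theta\,v^\top C^{-1}(v+r_2).$$

In both cases, completing the square gives

$$z^\top WG^\theta\ge z^\top g-\tfrac\theta4|r|_{S^{-1}}^2\ge(1-\theta\delta^2/4)\mu|z|^2.$$

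Each step therefore decreases $z^\top W\Gamma^{-1}z$ by at least

$$\big(2(1-\theta\delta^2/4)\mu-(1+\theta)L^2\max_i\gamma_i\big)|z|^2,$$

and the coefficient is positive. $\square$

## 4. Cycles Beyond the Threshold

Our examples start from a quadratic game and change its Hessian along a chosen trajectory, without changing its gradient there. The next lemma does this with almost no extra distortion. From here on, $i$ denotes the imaginary unit.

**Lemma 3.** *Let $\pi(h)=\frac12h^\top\Delta h+c(h)$, where $\Delta$ is symmetric and $c$ is a homogeneous cubic, possibly zero. For every $\varepsilon>0$ there is a smooth $\psi$, supported in $\{|h|<\varepsilon\}$ and equal to $\pi$ near $0$, such that $|D\psi|\le\varepsilon$ and $D^2\psi$ is everywhere within $\varepsilon$ of $\{t\Delta:0\le t\le1\}$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_m(h)=\chi(m^{-1}\log|h|)$ and $\psi=\chi_m\pi$. The support lies in $\{|h|\le\exp(-m)\}$, and

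$$|D\chi_m|=O\big(1/(m|h|)\big),\qquad\|D^2\chi_m\|=O\big(1/(m|h|^2)\big).$$

Hence $D\psi=O(\exp(-m))$ and $D^2\psi=\chi_m\Delta+O(1/m)$, uniformly in $h$. Take $m$ large. $\square$

We will also use continuity of the expression in Definition 1. It implies that the distortion of the $\varepsilon$-neighborhood of a compact set of matrices tends to the distortion of that set as $\varepsilon\to0$.

### 4.1 Cycles and Divergence in Discrete Time

**Theorem 2.** *Let $\delta,\Lambda>0$ with $\delta+\Lambda>2$. There are a smooth zero-sum game on $\mathbb R\times\mathbb R$ and a learning rate $\Gamma=\gamma I$ such that:*

*(i) the distortion on $X$ is less than $\delta$, and the eigenvalues of $\Gamma\Sigma$ are everywhere less than $\Lambda$;*

*(ii) the unique equilibrium $x^*=0$ satisfies $\rho(I-\Gamma DG(0))<1$;*

*(iii) the update (1) has an attracting periodic orbit that avoids $0$.*

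*Proof.* Identify $X$ with $\mathbb C$ through $x=x_1+ix_2$. For the cost $\frac12\mathrm{Re}(\zeta x^2)$, the Jacobian is multiplication by $\zeta$. Thus $S=\mathrm{Re}\,\zeta$ and $\Sigma=|\zeta|^2/\mathrm{Re}\,\zeta$.

Choose $q$ with $\max\{0,2-\Lambda\}<q<\min\{\delta,2\}$, and set

$$\gamma=2-q,\qquad\zeta_0=\frac1{1+i-iq},\qquad\zeta_1=\frac1{1+i},\qquad m=\frac{\zeta_1}{\zeta_0}=1-\frac q2-\frac{iq}2.$$

Both $\zeta_0$ and $\zeta_1$ satisfy $|\zeta|^2=\mathrm{Re}\,\zeta$. Hence $\Sigma=1$ at these two points, and $\Sigma\le1$ on the segment joining them. By Lemma 1(i), the distortion of this segment is

$$\frac{|\zeta_0-\zeta_1|}{|\zeta_0||\zeta_1|}=|\zeta_1^{-1}-\zeta_0^{-1}|=q.$$

Since $\gamma=m+\bar m$, the number $\omega=1-\gamma/m=-\bar m/m$ has modulus one and differs from $1$. Its argument is continuous and strictly monotone in $q$. We may therefore choose $q$ so that $\omega$ is a root of unity, of order $n$ say.

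Apply Lemma 3 to $\pi(h)=\frac12\mathrm{Re}((\zeta_1-\zeta_0)h^2)$, and define

$$f(x)=\tfrac12\mathrm{Re}(\zeta_0x^2)+\sum_{j=0}^{n-1}\psi(x-\omega^j).$$

For small $\varepsilon$, the supports are disjoint and avoid $0$, and every Jacobian is within $\varepsilon$ of the segment. Since $q<\delta$ and $\gamma<\Lambda$, statement (i) follows. Also $DG(0)=I$ and $|1-\gamma|<1$, which gives (ii).

For small $h$, we have $g(\omega^j+h)=\zeta_0\omega^j+\zeta_1h$, and $J^\top S^{-1}$ is multiplication by $1/\zeta_1$. The update therefore sends

$$\omega^j+h\ \longmapsto\ \omega^{j+1}+(1-\gamma)h.$$

This proves (iii). $\square$

When $\delta=0$, the game is quadratic and $G(x)=\Sigma(x-x^*)$. Global convergence is then equivalent to $\rho(\Gamma\Sigma)<2$. Together with Theorems 1 and 2, this decides every pair $(\delta,\Lambda)$.

The same device shows that the constant $4$ in Proposition 4 cannot be increased.

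**Proposition 5.** *Let $\theta\delta^2>4$, and consider either rule of Section 3.3. There are arbitrarily small learning rates for which some smooth game on $\mathbb R\times\mathbb R$, of distortion less than $\delta$, has a divergent trajectory. The constants $\mu,L$ can be taken independent of the learning rates.*

*Proof.* Choose $b$ with $\theta^{-1/2}<b<\delta/2$, and start from the cost $\frac12(x_1^2-x_2^2)+bx_1x_2$. At a point where the gradient and the blocks $A,C$ are unchanged but $B=-b$, we have $G^\theta(x)=Mx$ with

$$M=\begin{bmatrix}1-\theta_1b^2&(1+\theta_1)b\\-(1+\theta_2)b&1-\theta_2b^2\end{bmatrix},\qquad\det M=(1+\theta_1\theta_2b^2)(1+b^2)>0.$$

If $\gamma_2\le(\theta b^2-1)\gamma_1$, then $\mathrm{tr}\,\Gamma M\le0$ for both rules. Both eigenvalues of $I-\Gamma M$ then have modulus greater than one. For $x_0\ne0$, the points $(I-\Gamma M)^kx_0$ are thus distinct and tend to infinity.

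Apply Lemma 3 with $\pi(h)=-2bh_1h_2$ at these points, on disjoint small balls that avoid $0$. The points form a trajectory of the new game. Its Jacobians can be kept arbitrarily close to a fixed segment of distortion $2b<\delta$, which also gives uniform $\mu$ and $L$. $\square$

### 4.2 Limit Cycles in Continuous Time

The games above depend on the learning rates. Once $\delta>2$, a single game traps an open set of initializations under every sufficiently small learning rate schedule.

**Theorem 3.** *For every $\delta>2$ there is a smooth zero-sum game on $\mathbb R^4\times\mathbb R^4$, of distortion less than $\delta$, for which $\dot x=-G(x)$ has an exponentially attracting nonconstant periodic orbit. Moreover, there are $t_0>0$ and a compact neighborhood $U$ of the orbit, not containing the equilibrium, such that $x-tG(x)\in U$ for all $x\in U$ and $0\le t\le t_0$.*

The proof is in Appendix A. It first chooses second derivatives that make a circle invariant. It then chooses third derivatives that make the circle attracting.

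A bound on third derivatives would not exclude the games of Theorems 2 and 3, which are quadratic outside a compact set. Replacing $f(x)$ by $R^2f(x/R)$ preserves $\delta$ and $\Lambda$ and only rescales the trajectories, while it divides all third derivatives by $R$.

## 5. Discussion and Conclusion

In a quadratic zero-sum game, implicit conjectures reduce learning to two independent gradient descents, which converge when $\Lambda<2$. In a general smooth strongly convex–strongly concave game, variation of the Jacobian lowers this limit by exactly $\delta$ in the worst case. Beyond $\delta=2$, smaller learning rates no longer guarantee convergence, but damping the conjectures does.

The thresholds are sharp over classes of games, and an individual game may converge beyond them. For gradient conjectures and for general-sum costs we give only sufficient conditions. An exact threshold for general-sum games far from zero-sum remains open.

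## Appendix A. Constructing an Attracting Limit Cycle

This appendix proves Theorem 3.

### A.1 Two Algebraic Facts

**Lemma 4** (Fisher and Fuller [7]; see also [1])**.** *If all leading principal minors of a real square matrix $M$ are nonzero, there is a real diagonal matrix $E$ such that all eigenvalues of $EM$ are positive.*

Say that a function $k(s,t)$ has *rank at least $r$* if some matrix $(k(s_j,t_l))_{j,l\le r}$ is nonsingular.

**Lemma 5.** *Let $k$ be a real polynomial on $\mathbb R^m\times\mathbb R^m$ of rank at least $r$, with $k(s,s)\not\equiv0$. Then there are $s_1,\dots,s_r$ such that all leading principal minors of $(k(s_j,s_l))$ are nonzero.*

*Proof.* We use induction on $r$. The case $r=1$ is immediate, so let $r\ge2$.

Suppose that $k(s,s)k(t,t)\equiv k(s,t)k(t,s)$. Then $k(s,t)$ divides the nonzero polynomial $k(s,s)k(t,t)$. By unique factorization, it is a polynomial in $s$ times a polynomial in $t$. This contradicts $r\ge2$.

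We can therefore choose $s_1$ with $k(s_1,s_1)\ne0$ such that

$$k'(s,t)=k(s,t)-\frac{k(s,s_1)k(s_1,t)}{k(s_1,s_1)}$$

satisfies $k'(s,s)\not\equiv0$. The polynomial $k'$ has rank at least $r-1$, so induction provides $s_2,\dots,s_r$. By the Schur complement formula, each leading minor of order at least two for $k$ is $k(s_1,s_1)$ times a leading minor for $k'$. $\square$

### A.2 The Game and Its Distortion

Identify each action space with $\mathbb C^2$, with real inner product $\langle u,v\rangle=\mathrm{Re}(u^*v)$. Transposes, orthogonality and spans refer to this real structure. Fix $q\in(2,\delta)$, and put $\beta=\sqrt{q-2}$, $s=q^2-q$, and

$$B=\begin{bmatrix}i\beta&-1\\1&i\beta\end{bmatrix},\qquad A_0=\begin{bmatrix}1&q\\q&1+q^2\end{bmatrix}.$$

As a real operator, $B$ satisfies $B^\top=-B$. Define a real-linear positive definite map $A$ by $A(u+iv)=A_0u+iv$ for $u,v\in\mathbb R^2$.

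Let $e=(1,0)$, $p=(e,e)$ and $\tau=ip$. Let $\Pi$ be the orthogonal projection onto the seven-dimensional space $N=\tau^\perp$. Near the circle $\{\exp(i\alpha)p\}$ there are smooth coordinates

$$x=\exp(i\alpha)(p+n),\qquad\alpha=\arg(p^*x),\quad n\in N,$$

and $Dn(p)=\Pi$.

The symmetric operator $\Delta=\mathrm{diag}(A-I,I-A)$ annihilates $\tau$. Apply Lemma 3 on $N$ to $\frac12\langle n,\Delta n\rangle+c(n)$, where the cubic $c$ will be chosen in Section A.4. Define

$$f(x)=\tfrac12|x_1|^2+\langle x_1,Bx_2\rangle-\tfrac12|x_2|^2+\psi(n(x)),$$

with the last term extended by zero away from the circle. This cost is invariant under $x\mapsto\exp(i\alpha)x$, and $g(0)=0$.

At a point $p+n$, the chain rule shows that $D^2(\psi\circ n)$ is within $O(\varepsilon)$ of $\{t\Delta:0\le t\le1\}$. By invariance, every Jacobian of the game is within $O(\varepsilon)$ of the compact set of matrices

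$$\begin{bmatrix}Z&B\\B&Z\end{bmatrix},\qquad Z=\exp(i\alpha)\big((1-t)I+tA\big)\exp(-i\alpha),\quad\alpha\in\mathbb R,\ 0\le t\le1.$$

The matrix $A_0$ has determinant $1$ and trace $2+q^2$. Its eigenvalues are therefore $\kappa^{\pm1}$, where $\sqrt\kappa-1/\sqrt\kappa=q$. Let $v_\pm$ be corresponding real eigenvectors.

Each $Z$ preserves the orthogonal planes $\mathbb Cv_+$ and $\mathbb Cv_-$. Its eigenvalues lie in $[1,\kappa]$ on the first plane and in $[1/\kappa,1]$ on the second. Any two such blocks thus satisfy $Z\preceq\kappa Z'$. By Lemma 1(iii), the compact set has distortion at most $q$. For any fixed $c$, the game consequently has distortion less than $\delta$ once $\varepsilon$ is small.

### A.3 The Periodic Orbit

At $p$, whatever the cubic $c$, we have $S=\mathrm{diag}(A,A)$, $D_{12}f=B$, and

$$g_1=g_2=y:=(I+B)e=(1+i\beta,\ 1).$$

Using $\beta^2=q-2$, we compute

$$w:=A^{-1}y=(1+s+i\beta,\ 1-q),\qquad Bw=\big(1+i\beta(1+s),\ 1+s-i\beta^3\big).$$

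By (2), both components of $G(p)$ equal $y-Bw=(-i\beta s,\ -s+i\beta^3)$.

Since $\beta s>0$, for large $T$ the formula

$$\Gamma_0^{-1}=\begin{bmatrix}\beta s&-\beta^3+is\\-\beta^3-is&T\end{bmatrix}$$

defines a Hermitian positive definite matrix $\Gamma_0$. It satisfies $-\Gamma_0(y-Bw)=ie$.

Put $\widehat\Gamma=\mathrm{diag}(\Gamma_0,\Gamma_0)$. The field $-\widehat\Gamma G$ commutes with multiplication by $\exp(i\alpha)$ and equals $ip$ at $p$. Hence $\exp(it)p$ is a periodic solution of $\dot x=-\widehat\Gamma G(x)$. We remove the matrix $\widehat\Gamma$ by a change of coordinates at the end.

### A.4 Stabilizing the Orbit

By symmetry, the coordinate $n$ obeys an autonomous equation

$$\dot n=F_c(n)=-Dn(p+n)\,\widehat\Gamma\,G(p+n),\qquad F_c(0)=0.$$

The matrix $DF_c(0)$ does not depend on $\varepsilon$. We choose $c$ so that all its eigenvalues have negative real part.

Let $\ell=(\ell_1,\ell_2)\in N$. Adding $\frac16\langle\ell,n\rangle^3$ to $c$ changes $Df(p+n)$ by $O(|n|^2)$, and it changes $D^2f(p+n)$ by $\langle\ell,n\rangle\ell\ell^\top+O(|n|^2)$. Differentiating (2) with respect to the Hessian blocks, we find that $G(p+n)$ changes by $\langle\ell,n\rangle a(\ell)+O(|n|^2)$, where

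$$a(\ell)=\Big(-\langle\ell_2,w\rangle(\ell_1+BA^{-1}\ell_2),\ \ \langle\ell_1,w\rangle(\ell_2+BA^{-1}\ell_1)\Big).$$

These first-order changes are additive. For $c(n)=\frac16\sum_jc_j\langle\ell^j,n\rangle^3$, we obtain

$$DF_c(0)=DF_0(0)-\sum_jc_j\,\Pi\widehat\Gamma a(\ell^j)(\ell^j)^\top.\tag{6}$$

We now check that the polynomial $k(\ell,\ell')=\langle\ell,\widehat\Gamma a(\ell')\rangle$ on $N\times N$ satisfies the hypotheses of Lemma 5 with $r=7$.

*Rank.* It suffices to show that the vectors $a(\ell)$, $\ell\in N$, span $X$. Suppose that $(u_1,u_2)$ is orthogonal to all of them. Then, for all $\ell\in N$,

$$\langle\ell,(0,w)\rangle\,\langle\ell,(u_1,-A^{-1}Bu_1)\rangle=\langle\ell,(w,0)\rangle\,\langle\ell,(-A^{-1}Bu_2,u_2)\rangle.$$

The vectors $(w,0)$, $(0,w)$ and $\tau$ are linearly independent. By unique factorization of polynomials on $N$, the second factor on the left is a multiple of $\langle\ell,(w,0)\rangle$. So there are real $b,r$ with

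$$(u_1,-A^{-1}Bu_1)=b(w,0)+r\tau.$$

Eliminating $u_1$ and using $A(ie)=ie$ gives $bBw+r\,iy=0$. We have $\langle w,Bw\rangle=0$ and $\langle w,iy\rangle=-\beta s\ne0$, so $r=0$. Since $Bw\ne0$, also $b=0$. Thus $u_1=0$, and the symmetric argument gives $u_2=0$.

*Diagonal.* Choose $u\ne0$ orthogonal to $w$ and to $ie$, and let $v=(0,1)$. Then $\ell=(u,tv)$ lies in $N$, and

$$k(\ell,\ell)=t(q-1)\langle u,\Gamma_0u\rangle+O(t^2).$$

This is nonzero for small $t\ne0$.

Lemma 5 now gives $\ell^1,\dots,\ell^7$ such that $M=(k(\ell^j,\ell^l))$ has nonzero leading principal minors. Take $E$ from Lemma 4. The operator $\sum_jE_{jj}\Pi\widehat\Gamma a(\ell^j)(\ell^j)^\top$ on $N$ has the same eigenvalues as $EM$, and these are positive. Set $c_j=\sigma E_{jj}$. By (6), all eigenvalues of $DF_c(0)$ have negative real part when $\sigma$ is large. Fix such a $\sigma$, and then choose $\varepsilon$ as in Section A.2.

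The Lyapunov equation gives a positive definite quadratic form $W(n)$ and constants $\nu,r_0>0$ such that $\dot W\le-\nu W$ on the compact tube $U=\{W\le r_0\}$. Hence the orbit is exponentially attracting. The tube avoids $0$. By Taylor's theorem, there is a constant $C_0$ such that

$$W(x-t\widehat\Gamma G(x))\le(1-\nu t)W(x)+C_0t^2\le r_0$$

for all $x\in U$ and all sufficiently small $t\ge0$.

Finally, put $x=\widehat\Gamma^{1/2}x'$. This changes each player's coordinates separately, so it preserves distortion. By (2), the transformed game has $G'(x')=\widehat\Gamma^{1/2}G(x)$. The flow becomes $\dot x'=-G'(x')$, and the steps become $x'\mapsto x'-tG'(x')$. This proves Theorem 3. $\square$

If attraction is not required, the coupling can be kept bilinear. Carry out the modification of Section A.2 for each player separately, around the circle $\{\exp(i\alpha)e\}$ and with $c=0$. Section A.3 is unchanged, and $\kappa\to3+2\sqrt2$ as $q\to2$. The constant in Example 1 is therefore also sharp.
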